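# Kurdyka–Łojasiewicz Property of Zero-Norm Composite Functions of Vectors and Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Pan and Bi proved, under four conditions, that a zero-norm regularized or constrained function has the Kurdyka–Łojasiewicz (KL) property of exponent $1/2$. They left open the zero-norm of singular values. We remove three of their conditions and weaken the fourth to one that is necessary and sufficient in the regularized case. We then extend the theorem to singular values, for orthogonally invariant functions with a linear term. For strongly convex quadratic losses we determine exactly when it extends. On $m\times n$ matrices with $m\ge n$ and rank at most $\kappa$, the exponent is $1/2$ for every linear term if and only if the Hessian is a Kronecker product ($2\le\kappa\le n-2$), the Hessian form agrees with such a product on rank-one matrices ($\kappa=1$), or its inverse does ($\kappa=n-1$). In every other case some linear term forces an exponent of at least $2/3$.

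**Keywords** KL exponent · zero-norm · rank · composite optimization

**Mathematics Subject Classification** 90C26 · 49J52 · 15A18

## 1 Introduction

The KL property yields the convergence of many descent methods for nonconvex nonsmooth problems, and the exponent $1/2$ yields a linear rate [1, 2]. Li and Pong [13] and Yu, Li and Pong [19] gave calculus rules for the exponent. Wu, Pan and Bi [18] obtained the exponent $1/2$ for zero-norm composite functions from that of their restrictions to coordinate subspaces. They proposed row, column and singular value sparsity as the next cases to study. For vectors, the list of examples has since grown: Chen, Pan and Qi [5] found the sharp exponent $3/4$ for piecewise linear-quadratic functions on a sphere.

Less is known for singular values. For rank constrained least squares, [19] gives an exponent that tends to $1$ as the dimension grows. The exponent $1/2$ is known at global minimizers of certain factorized models under additional hypotheses [3, 9]. Transfer results from vectors to matrices exist for spectral functions without a linear term [14] and for the quadratic growth of convex spectral functions [6]. To our knowledge, no earlier work decides for which losses the conclusion of [18] survives when the zero-norm is replaced by the rank. This paper settles that question for all strongly convex quadratic losses and for all entrywise weighted least squares losses.

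## 2 Model and Main Contribution

Let $g$ be a proper lower semicontinuous (lsc) function. Let $h=\nu\|\cdot\|_0$ with $\nu>0$, or $h=\delta_\Omega$ with $\Omega=\{x:\|x\|_0\le\kappa\}$. We study
$$\Theta(x)=g(x)+h(x),\qquad x=(x_1,\dots,x_p),\tag{1}$$
$$\Theta(X)=g(X)+h(\sigma(X)),\qquad X\in\mathbb R^{m\times n},\ m\ge n.\tag{2}$$
In (1), $1\le\kappa\le p$, and the $x_i$ may be blocks, such as the rows of a matrix. Then $\|x\|_0$ counts the nonzero blocks. In (2), $\sigma(X)$ is the vector of singular values, so $h$ penalizes or bounds the rank.

Write $g_I$ for the restriction of $g$ to the vectors supported in $I$. Theorems 4.1 and 4.2 of [18] treat (1) with $g=f+\theta$ and $f$ smooth. They give the exponent $1/2$ under these conditions:

1. $\theta$ is continuous relative to $\operatorname{dom}\partial\theta$;
2. $\theta$ is regular on that set;
3. $\partial(\theta+h)\subseteq\partial\theta+\partial h$ on that set;
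4. every $g_I$ is a KL function of exponent $1/2$.

We improve this in three steps.

- Theorem 4.1 removes conditions 1–3, allows any exponent, and weakens condition 4 to one that is exact in the regularized case. This step is elementary. Its sufficiency statement for $h=\delta_\Omega$ essentially follows from [19, Corollary 3.1].
- Theorem 4.2 proves the corresponding result for (2) when $g$ is an orthogonally invariant function plus an arbitrary linear term.
- Theorem 4.3, the main result, classifies the strongly convex quadratics $g$ for which (2) has the exponent $1/2$ for every linear term. Every such quadratic satisfies the analogue of condition 4 on every subspace, so the obstruction we find has no counterpart for vectors.

Two ideas are borrowed. The duality in the proof of Theorem 4.3 is a quantitative form of the duality for distance functions in [7, Section 5]. The cubic obstruction in Appendix B is a form of the classical Dupin condition on principal curvatures, surveyed in [4]. The reduction of Kronecker weights to the Eckart–Young theorem is well known [15]. A related question, how the number of complex critical points of rank-one approximation depends on the inner product, is studied in [10].

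## 3 Notation and Preliminaries

Matrices carry the trace inner product and the Frobenius norm. For $x\in\mathbb R^n$, $\operatorname{Diag}x$ is the $m\times n$ matrix with diagonal $x$. For subspaces $\mathcal A,\mathcal B$, put $\mathcal A\otimes\mathcal B=\operatorname{span}\{ab^\top:a\in\mathcal A,\ b\in\mathcal B\}$. A single vector in this notation stands for its span.

### 3.1 Generalized Subdifferentials

The regular and limiting subdifferentials $\widehat\partial$ and $\partial$ are those of [17, Definition 8.3]. A function on $\mathbb R^n$ is *absolutely symmetric* if it is invariant under signed permutations. For such a function $F$, proper and lsc, [12, Theorem 7.1] gives
$$\operatorname{gph}\partial(F\circ\sigma)=\{(U(\operatorname{Diag}x)V^\top,\,U(\operatorname{Diag}v)V^\top):(x,v)\in\operatorname{gph}\partial F,\ U,V\text{ orthogonal}\}.\tag{3}$$

### 3.2 Generalized Subdifferentials of $h\circ\sigma$

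Define
$$\Lambda=\{(X,N):X^\top N=0,\ XN^\top=0\},\qquad \Lambda_\kappa=\{(X,N)\in\Lambda:\operatorname{rank}X\le\kappa,\ \operatorname{rank}N\le n-\kappa\}.$$
Then $\Lambda=\Lambda_0\cup\dots\cup\Lambda_n$. The graph of $\partial(h\circ\sigma)$ is $\Lambda$ for $h=\nu\|\cdot\|_0$ [11], and it is $\Lambda_\kappa$ for $h=\delta_\Omega$ [8].

A *change of bases* is a map $(X,N)\mapsto(S_1XS_2,\,S_1^{-\top}NS_2^{-\top})$ with $S_1,S_2$ invertible. It preserves $\Lambda$ and ranks, and gradients transform like $N$.

### 3.3 Kurdyka–Łojasiewicz Property

**Definition 3.1.** Let $\alpha\in[0,1)$. A proper lsc function $\psi$ has the *KL property of exponent $\alpha$* at $\bar x\in\operatorname{dom}\psi$ if there are $c,\varepsilon>0$ such that
$$\operatorname{dist}(0,\partial\psi(x))\ge c\,(\psi(x)-\psi(\bar x))^\alpha$$
whenever $\|x-\bar x\|<\varepsilon$ and $0<\psi(x)-\psi(\bar x)<\varepsilon$. If this holds at every point of $\operatorname{dom}\psi$, then $\psi$ is a *KL function of exponent $\alpha$*.

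**Remark 3.1.** The property fails at $\bar x$ exactly when there is a *bad sequence*: $x^k\to\bar x$ and $v^k\in\partial\psi(x^k)$ with
$$0<\Delta_k:=\psi(x^k)-\psi(\bar x)\to0,\qquad \|v^k\|=o(\Delta_k^\alpha).$$
By the definition of $\partial\psi$, one may take $v^k\in\widehat\partial\psi(x^k)$. A bad sequence forces $0\in\partial\psi(\bar x)$, so only critical points matter, and Definition 3.1 agrees with the one in [18].

## 4 Kurdyka–Łojasiewicz Property of Exponent 1/2 of $\Theta$

We begin with model (1).

**Theorem 4.1.** *Let $g$ be proper and lsc, $\alpha\in[0,1)$, $\bar x\in\operatorname{dom}\Theta$ and $J=\operatorname{supp}\bar x$.*

*(i) If $h=\nu\|\cdot\|_0$, then $\Theta$ has the KL property of exponent $\alpha$ at $\bar x$ if and only if $g_J$ has it at $\bar x_J$.*

*(ii) If $h=\delta_\Omega$, then $\Theta$ has this property at $\bar x$ provided that $g_I$ has it at $\bar x_I$ for every $I\supseteq J$ with $|I|=\kappa$. The converse holds if $|J|=\kappa$ or if $g$ is $C^1$ near $\bar x$.*

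*Proof.* (i) Let $x\in\operatorname{dom}g$ have support $J$. Every $x'$ near $x$ has support containing $J$. If the inclusion is strict, lower semicontinuity gives $\Theta(x')\ge\Theta(x)+\nu/2$. Such points do not affect regular subgradients, so
$$\widehat\partial\Theta(x)=\{v:v_J\in\widehat\partial g_J(x_J)\}.\tag{4}$$
The same inequality at $\bar x$ shows that a bad sequence for $\Theta$ eventually has support $J$. So does every sequence tending to $\bar x_J$. By (4), a bad sequence for either function gives one for the other.

(ii) Take a bad sequence for $\Theta$ with regular subgradients. Along a subsequence, all supports lie in one set $I$ with $|I|=\kappa$, and then $I\supseteq J$. Restriction gives $v^k_I\in\widehat\partial g_I(x^k_I)$, which is a bad sequence for $g_I$.

Conversely, in the two stated cases a bad sequence for $g_I$ can be taken to have support exactly $I$. This is automatic if $|J|=\kappa$, and it follows by a small perturbation if $g$ is $C^1$. Near such points $\Omega$ is a coordinate subspace, so (4) holds with $I$ in place of $J$. We obtain a bad sequence for $\Theta$. ∎

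With $\alpha=1/2$, this contains both theorems of [18]. We next pass to singular values.

**Theorem 4.2.** *Let $\vartheta$ be proper, lsc and absolutely symmetric on $\mathbb R^n$. Let $C\in\mathbb R^{m\times n}$, $c=\sigma(C)$ and $\alpha\in[1/2,1)$. Then*
$$\Theta(X)=\vartheta(\sigma(X))-\langle C,X\rangle+h(\sigma(X))$$
*is a KL function of exponent $\alpha$ if and only if $\Theta_0(x)=\vartheta(x)-\langle c,x\rangle+h(x)$ is. In particular, this holds if every restriction $(\vartheta-\langle c,\cdot\rangle)_I$ is a KL function of exponent $\alpha$.*

*Proof.* Put $F=\vartheta+h$. By orthogonal invariance we may assume $C=\operatorname{Diag}c$. By (3), the map $\operatorname{Diag}$ sends a bad sequence for $\Theta_0$ to one for $\Theta$.

Conversely, let $X^k\to\bar X$ and $Z^k\in\partial\Theta(X^k)$ form a bad sequence, and put $\varepsilon_k=\|Z^k\|$. By (3),
$$X^k=U_k(\operatorname{Diag}x^k)V_k^\top,\qquad C+Z^k=U_k(\operatorname{Diag}v^k)V_k^\top,\qquad v^k\in\partial F(x^k).$$
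After a simultaneous signed permutation of $x^k$ and $v^k$, we have $v^k=\sigma(C+Z^k)$. The map $\sigma$ is $1$-Lipschitz [16], so $\|v^k-c\|\le\varepsilon_k$. Hence $C^k=U_k^\top CV_k$ satisfies $\|C^k-C\|\le2\varepsilon_k$.

The matrices $C^k$ lie on the orthogonal orbit of $C$, a compact smooth submanifold. Its tangent vectors at $C$ are $K_1C+CK_2$ with $K_1,K_2$ skew-symmetric, and these have zero diagonal. So the diagonal of $C^k$ is $c+O(\varepsilon_k^2)$. Since $\alpha\ge1/2$,
$$\Theta(X^k)=\Theta_0(x^k)+O(\varepsilon_k^2)=\Theta_0(x^k)+o(\Delta_k).$$
Along a subsequence, $x^k$ tends to a signed permutation $\bar x$ of $\sigma(\bar X)$. Moreover,
$$F(x^k)=\Theta(X^k)+\langle C,X^k\rangle\to F(\bar x).$$
Thus $\Theta_0(\bar x)=\Theta(\bar X)$ and $\Theta_0(x^k)-\Theta_0(\bar x)=(1+o(1))\Delta_k$. As $v^k-c\in\partial\Theta_0(x^k)$, this is a bad sequence for $\Theta_0$. The last assertion follows from Theorem 4.1. ∎

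**Example 4.1.** Piecewise linear-quadratic functions are KL functions of exponent $1/2$ [13, Corollary 5.2]. So Theorem 4.2 gives the exponent $1/2$ for every absolutely symmetric $\vartheta$ of this type, convex or not. This covers the loss $\frac12\|X-C\|^2$ combined with a SCAD or MCP penalty on $\sigma(X)$ and with bounds on the nuclear and spectral norms.

We now drop orthogonal invariance. Let $Q$ be a self-adjoint positive definite operator on $\mathbb R^{m\times n}$. Put $q(X,Y)=\langle X,QY\rangle$ and $q(X)=q(X,X)$, and define $q^*$ in the same way from $Q^{-1}$.

**Definition 4.1.** The operator $Q$ is *Kronecker* if $QX=AXB$ for some positive definite $A,B$. It is *split* if, for some positive definite $A,B$,
$$q(uv^\top)=(u^\top Au)(v^\top Bv)\quad\text{for all }u,v.$$
For $1\le\kappa\le n-1$, it is *$\kappa$-admissible* if

- $\kappa=1$ and $Q$ is split; or
- $2\le\kappa\le n-2$ and $Q$ is Kronecker; or
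- $\kappa=n-1\ge2$ and $Q^{-1}$ is split.

**Theorem 4.3.** *Let $m\ge n\ge2$, $f_C(X)=\frac12q(X)-\langle C,X\rangle$ and $\Theta_C=f_C+h\circ\sigma$. For $h=\delta_\Omega$ with $1\le\kappa\le n-1$, the following are equivalent.*

*(a) $\Theta_C$ is a KL function of exponent $1/2$ for every $C$.*

*(b) For every $C$, each critical point of $\Theta_C$ has some KL exponent below $2/3$.*

*(c) $Q$ is $\kappa$-admissible.*

*For $h=\nu\|\cdot\|_0$, (a) and (b) are each equivalent to $Q$ being $\kappa$-admissible for all $1\le\kappa\le n-1$. When $n\ge4$, this means that $Q$ is Kronecker.*

*Proof.* For $(X,N)\in\Lambda$, write $E=\nabla f_C(X)+N$. We use two properties of the pair $(Q,\kappa)$.

The *value estimate* holds if for every $C$ there is a finite set $\mathcal F\subset\mathbb R$ such that
$$\operatorname{dist}(f_C(X),\mathcal F)=O(\|E\|^2)\tag{5}$$
uniformly on each bounded subset of $\Lambda_\kappa$.

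A *cubic arc* consists of a matrix $C$ and a smooth curve $(X(t),N(t))\in\Lambda_\kappa$, defined for small $|t|$, along which both ranks are constant and
$$E(t)=O(t^2),\qquad f_C(X(t))=f_C(X(0))+\gamma t^3+O(t^4),\qquad\gamma\ne0.\tag{6}$$

By Lemma A.1, the value estimate gives (a) for $h=\delta_\Omega$. If it holds for all $1\le\kappa\le n-1$, it also gives (a) for $h=\nu\|\cdot\|_0$, because (5) is immediate on $\Lambda_0$ (where $X=0$) and on $\Lambda_n$ (where $N=0$). A cubic arc contradicts (b) for both choices of $h$: letting $t\to0$ with $\gamma t>0$ gives a bad sequence for every $\alpha<2/3$.

It therefore suffices to show that an admissible $Q$ has the value estimate and that every other $Q$ has a cubic arc.

**Step 1: duality.** Put $f^\circ(N)=\frac12q^*(N)-\langle Q^{-1}C,N\rangle$. If $(X,N)\in\Lambda_\kappa$, then $(N,X)\in\Lambda_{n-\kappa}$ and $\langle X,N\rangle=0$. Expanding $E=QX+N-C$ gives
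$$\nabla f^\circ(N)+X=Q^{-1}E,\qquad f_C(X)+f^\circ(N)=\tfrac12q^*(E)-\tfrac12q^*(C).$$
So each of the two properties holds for $(Q,\kappa)$ if and only if it holds for $(Q^{-1},n-\kappa)$. For $2\kappa>n$, the operator $Q$ is $\kappa$-admissible if and only if $Q^{-1}$ is $(n-\kappa)$-admissible. We may thus assume $2\kappa\le n$.

**Step 2: $Q$ is admissible.** If $Q$ is Kronecker, a change of bases turns $f_C$ into $\frac12\|X-M\|^2$ plus a constant. Lemma A.2 then gives (5) on all of $\Lambda$.

Suppose that $\kappa=1$ and $Q$ is split. Then $Q=Q_0+Q_1$, where $Q_0$ is Kronecker and $\langle X,Q_1X\rangle=0$ whenever $\operatorname{rank}X\le1$. Differentiating this identity in the factors of $X=uv^\top$ gives $(X,Q_1X)\in\Lambda$. For $(X,N)\in\Lambda_1$, we therefore have $(X,N+Q_1X)\in\Lambda$. This pair has, for $Q_0$, the same function value and the same $E$ as $(X,N)$ has for $Q$. Hence (5) follows from the Kronecker case.

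**Step 3: $Q$ is not admissible.** Put $s=\min\{\kappa,2\}$. By Lemma C.1 if $s=1$, and by Lemma C.2 if $s=2$, condition $(\mathrm R_s)$ of Appendix B fails. Lemma B.1 then provides a cubic arc. ∎

**Example 4.2.** The three classes in Definition 4.1 are different. Let $n\ge3$ and
$$q(X)=\|X\|^2+X_{11}X_{22}-X_{12}X_{21}.$$
This form is split. Its inverse is not, because $q^*(e_ie_j^\top)$ equals $4/3$ for $i,j\le2$ and $1$ otherwise. So $Q$ is admissible only for $\kappa=1$, and $Q^{-1}$ only for $\kappa=n-1$.

**Example 4.3.** Consider sparse reduced-rank regression,
$$\Theta(X)=\tfrac12\|AX-Y\|^2+h_1(X)+h_2(\sigma(X)),$$
where $h_1$ penalizes or bounds the number of nonzero rows and $h_2$ penalizes or bounds the rank. Put $g=\Theta-h_1$. Each $g_I$ is again a least squares function plus a rank term, so it is a KL function of exponent $1/2$ by Lemmas A.1 and A.2. By Theorem 4.1, so is $\Theta$, for all $A$ and $Y$. Here $g$ may be discontinuous or nonregular, so conditions 1 and 2 of [18] are not available.

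The method also covers entrywise weights that may vanish.

**Corollary 4.1.** *Let $m\ge n\ge2$ and let $W\in\mathbb R^{m\times n}$ have nonnegative entries. Let $h=\nu\|\cdot\|_0$, or $h=\delta_\Omega$ with $1\le\kappa\le n-1$. Then*
$$\tfrac12\sum_{i,j}W_{ij}(X_{ij}-M_{ij})^2+h(\sigma(X))$$
*is a KL function of exponent $1/2$ for every $M$ if and only if $W=ab^\top$ with $a,b\ge0$ and at least one of $a,b$ entrywise positive. For matrix completion, this means that the observed entries form a union of full rows or a union of full columns.*

*Proof.* For such $W$, transpose if necessary so that $b>0$, rescale the columns, and apply Lemmas A.1 and A.2.

Any other $W$ has a $2\times2$ submatrix that is nonsingular or has exactly three zeros. It suffices to treat this block with $\kappa=1$. Indeed, append an identity block of order $\kappa-1$ to $X$ and $M$ (none in the regularized case), and pad $X,M,N$ with zeros. The gradient of the loss then vanishes outside the block, so bad sequences remain bad. Up to permutations there are three cases.

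*All four weights are positive.* The form is not split, and the proof of Theorem 4.3 gives a cubic arc.

*Only $W_{11}$ is zero.* The vectors $U=V=e_1$, $U'=(1,W_{21}^{-1/2})^\top$ and $V'=(0,W_{12}^{-1/2})^\top$ violate $(\mathrm R_1)$. Lemma B.1 gives a cubic arc. Its matrix $G$ is a multiple of $e_2e_2^\top$, so its linear term $C$ equals $(W_{ij}M_{ij})$ for some $M$.

*$W_{12}=W_{21}=0<W_{22}$.* Take $M=e_1e_1^\top$ and
$$X(t)=(1,t)^\top(1,t),\qquad N(t)=-W_{22}t^2\,(t,-1)^\top(t,-1).$$
The loss is $W_{22}t^4/2$ and $E(t)=O(t^3)$, which excludes every exponent below $3/4$. ∎

## 5 Conclusions

For the zero-norm of a vector, the KL exponent passes from coordinate restrictions to $\Theta$ under lower semicontinuity alone. For singular values, the same holds for orthogonally invariant functions with a linear term. Among strongly convex quadratic losses, exactly the admissible Hessians give the exponent $1/2$ for every linear term, and the worst-case exponent never lies strictly between $1/2$ and $2/3$.

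Two questions remain open. We have not classified general singular or indefinite Hessians. Also, the critical points produced by cubic arcs are not local minimizers and may have rank below $\kappa$. Asking for the exponent $1/2$ only at local minimizers might therefore admit more Hessians.

## Appendices

### A: The Value Estimate

In this appendix $m$ and $n$ are arbitrary, $f$ is $C^1$, and $E=\nabla f(X)+N$.

**Lemma A.1.** *Suppose that $\mathcal F$ is finite and that $\operatorname{dist}(f(X),\mathcal F)=O(\|E\|^2)$ on each bounded subset of $\operatorname{gph}\partial(h\circ\sigma)$. Then $f+h\circ\sigma$ is a KL function of exponent $1/2$.*

*Proof.* Take a bad sequence $X^k\to\bar X$ with subgradients $E^k=\nabla f(X^k)+N^k$. The $N^k$ are bounded. Since $f$ is continuous and $h$ takes finitely many values, $\Delta_k=f(X^k)-f(\bar X)$ for large $k$. The hypothesis gives $\operatorname{dist}(f(X^k),\mathcal F)=o(\Delta_k)$. Hence $f(\bar X)\in\mathcal F$, and the same distance equals $\Delta_k$ for large $k$. This is a contradiction. ∎

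**Lemma A.2.** *Let $f(X)=\frac12\|AX-Y\|^2$. There is a finite set $\mathcal F$ such that $\operatorname{dist}(f(X),\mathcal F)=O(\|E\|^2)$ on each bounded subset of $\Lambda$.*

*Proof.* After a change of bases and removal of a constant, $f(X)=\frac12\|X_1-M\|^2$, where $X=(X_1;X_2)$ is a partition of the rows. Thus $E_1=X_1-M+N_1$ and $E_2=N_2$. Put $\varepsilon=\|E\|$.

Let $P$ be the orthogonal projector onto the row space of $X$. Then $XP=X$ and $NP=0$, so
$$X_1=(M+E_1)P,\qquad N_1=(M+E_1)(I-P),\qquad 2f(X)=\|M(I-P)\|^2+\|E_1P\|^2.$$
Put $H=M^\top M$. The identity $X_1^\top N_1=-X_2^\top E_2$ gives $PH(I-P)=O(\varepsilon)$, and hence $PH-HP=O(\varepsilon)$.

Write $P$ in blocks along the eigenspaces of $H$, whose distinct eigenvalues are $\lambda_i$. Then $P_{ij}=O(\varepsilon)$ for $i\ne j$, and
$$P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}P_{ij}^\top=O(\varepsilon^2).$$
So $\operatorname{tr}P_{ii}$ is within $O(\varepsilon^2)$ of an integer in $[0,n]$. The claim follows from $\|M(I-P)\|^2=\operatorname{tr}H-\sum_i\lambda_i\operatorname{tr}P_{ii}$. ∎

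### B: Construction of Cubic Arcs

Let $U,U'\in\mathbb R^{m\times s}$ and $V,V'\in\mathbb R^{n\times s}$, with $[U\ U']$ and $[V\ V']$ of rank $2s$. Put $\xi=U'V^\top+UV'^\top$ and $\eta=Q\xi$. Consider the following condition, required for all such choices.

> $(\mathrm R_s)$ If $U^\top\eta V=0$, and $U'^\top\eta V=U^\top\eta V'$ is invertible, then $\operatorname{tr}(U'^\top\eta V')=0$.

Since $a^\top\eta b=q(\xi,ab^\top)$, this condition is invariant under changes of bases. It is also inherited by the restriction of $q$ to any subspace $\mathcal A\otimes\mathcal B$.

**Lemma B.1.** *Let $Q$ be self-adjoint, $s\le\kappa$ and $2\kappa\le n\le m$. If $(\mathrm R_s)$ fails, then $(Q,\kappa)$ has a cubic arc.*

*Proof.* Take $U,U',V,V'$ violating $(\mathrm R_s)$, and put $\rho=U'^\top\eta V$. The matrix $[U\ U']^\top\eta[V\ V']$ is invertible. Hence
$$\mathcal U=\{a:a^\top\eta[V\ V']=0\},\qquad \mathcal V=\{b:[U\ U']^\top\eta b=0\}$$
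are complements of the ranges of $[U\ U']$ and $[V\ V']$. Both have dimension at least $2(\kappa-s)$.

Choose $\kappa-s$ independent columns $V_0$ in $\mathcal V$. Then choose $\kappa-s$ independent columns $U_0$ in $\mathcal U$ with $U_0^\top\eta V_0=0$. Complete them to bases $[U_0\ U_1]$ of $\mathcal U$ and $[V_0\ V_1]$ of $\mathcal V$. With $\mathbf U=[U\ U'\ U_0\ U_1]$ and $\mathbf V=[V\ V'\ V_0\ V_1]$,
$$\mathbf U^\top\eta\mathbf V=\begin{pmatrix}0&\rho&0&0\\ \rho&*&0&0\\0&0&0&B_1\\0&0&B_2&*\end{pmatrix}.$$

The block $B_2$ has $\kappa-s$ columns, and $\kappa-s\le n-\kappa-s\le m-\kappa-s$. So there is an injective $(m-\kappa-s)\times(n-\kappa-s)$ matrix $\Gamma$ whose range contains that of $B_2$. Choose $Y,Z$ with $\Gamma Y=-B_2$ and $Z^\top\Gamma=-B_1$. Define $G$ by
$$\mathbf U^\top G\mathbf V=\operatorname{blockdiag}(0,-\rho,0,\Gamma).$$
Then $\operatorname{rank}G=n-\kappa$. The matrices
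$$\hat U(t)=[U+tU'\quad U_0+tU_1Z],\qquad \hat V(t)=[V+tV'\quad V_0+tV_1Y]$$
have rank $\kappa$, and block multiplication gives
$$(G+t\eta)\hat V(t)=O(t^2),\qquad \hat U(t)^\top(G+t\eta)=O(t^2).\tag{7}$$

Set $X(t)=(U+tU')(V+tV')^\top$, which has rank $s$, and $C=QX(0)-G$. Then $D(t):=\nabla f_C(X(t))=G+t\eta+O(t^2)$. Let $P_1(t),P_2(t)$ be the orthogonal projectors onto the ranges of $\hat U(t),\hat V(t)$, and put
$$N(t)=-(I-P_1(t))\,D(t)\,(I-P_2(t)).$$
We have $(X(t),N(t))\in\Lambda_\kappa$ and $N(0)=-G$. So $N(t)$ has rank $n-\kappa$ for small $t$. By (7), $D(t)+N(t)=O(t^2)$.

Finally, with $\zeta=U'V'^\top$,
$$f_C(X(t))-f_C(X(0))=t\langle G,\xi\rangle+t^2\big(\langle G,\zeta\rangle+\tfrac12q(\xi)\big)+t^3q(\xi,\zeta)+O(t^4).$$
Here $\langle G,\xi\rangle=0$, $\langle G,\zeta\rangle=-\operatorname{tr}\rho$ and $q(\xi)=2\operatorname{tr}\rho$. Also $q(\xi,\zeta)=\operatorname{tr}(U'^\top\eta V')\ne0$. This proves (6). ∎

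### C: Rigidity of the Hessian

Throughout this appendix, $Q$ is positive definite.

**Lemma C.1.** *If $(\mathrm R_1)$ holds, then $Q$ is split.*

*Proof.* Splitting is equivalent to the identity
$$q(uv^\top)\,q(u_0v_0^\top)=q(uv_0^\top)\,q(u_0v^\top)\quad\text{for all }u,v,u_0,v_0.$$
It involves two vectors on each side, so we may assume $m=n=2$. Let $T$ be the $q$-self-adjoint operator with $q(TX,X)=2\det X$. It has two positive and two negative eigenvalues.

Fix $e=uv^\top\ne0$. Choose nonzero $u',v'$ such that $x=u'v^\top$ and $y=uv'^\top$ are $q$-orthogonal to $e$, and scale them so that $q(x)=q(y)$. Put $z=u'v'^\top$. Condition $(\mathrm R_1)$ applies with both $v'$ and $-v'$, with $\rho=q(x\pm y)/2>0$. It gives $q(x\pm y,z)=0$.

Thus $\operatorname{span}\{e,z\}$ and $\operatorname{span}\{x,y\}$ are orthogonal for $q$. They are also orthogonal for $\det$, which is indefinite on each. So both planes are $T$-invariant, and $T$ has one eigenvalue of each sign on each of them.

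In particular, every rank-one matrix is $q$-orthogonal to an eigenvector with positive eigenvalue. If the two positive eigenvalues were distinct, with eigenvectors $X_1,X_2$, then $q(uv^\top,X_1)\,q(uv^\top,X_2)$ would vanish identically. This is impossible, since both factors are nonzero polynomials. The negative eigenvalues coincide for the same reason.

Hence $q-2\mu\det$ degenerates at the same two values of $\mu$ on both planes. Taking determinants in the bases $(u,u')$ and $(v,v')$, these values are
$$q(e,z)\pm\sqrt{q(e)q(z)}\qquad\text{and}\qquad -q(x,y)\pm\sqrt{q(x)q(y)}.$$
Therefore $q(e,z)+q(x,y)=0$ and $q(e)q(z)=q(x)q(y)$. It follows that
$$q\big((ru+r'u')(tv+t'v')^\top\big)=\big(r^2q(e)+r'^2q(x)\big)\big(t^2+t'^2q(y)/q(e)\big).\qquad∎$$

**Lemma C.2.** *If $m\ge n\ge4$ and $(\mathrm R_2)$ holds, then $Q$ is Kronecker.*

*Proof.* Being Kronecker is equivalent to the identity
$$q(uv^\top,u'v'^\top)\,q(u_0v_0^\top)=q(uv_0^\top,u'v_0^\top)\,q(u_0v^\top,u_0v'^\top).$$
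It involves three vectors on each side, so we may assume $m=n=4$. We show that $Q^{-1}$ is Kronecker.

Partition matrices into $2\times2$ blocks. For $Y,Z\in\mathbb R^{2\times2}$ there is a unique $K$ such that
$$\eta=\begin{pmatrix}0&Y\\Z&K\end{pmatrix},\qquad \xi:=Q^{-1}\eta=\begin{pmatrix}\xi_{11}&\xi_{12}\\\xi_{21}&0\end{pmatrix}.$$
Namely, $\eta$ is obtained from $\left(\begin{smallmatrix}0&Y\\Z&0\end{smallmatrix}\right)$ by subtracting its $q^*$-orthogonal projection onto the lower right block. Write
$$\xi_{12}=L_{11}Y+L_{12}Z,\qquad \xi_{21}=L_{21}Y+L_{22}Z.$$
The operator $L=(L_{ij})$ represents the form $q^*(\eta)$ in the variables $(Y,Z)$, so it is self-adjoint and positive definite. Put $R_1=\xi_{21}^\top Z$ and $R_2=Y\xi_{12}^\top$. Then
$$\operatorname{tr}R_1+\operatorname{tr}R_2=q^*(\eta),\qquad \operatorname{tr}R_1-\operatorname{tr}R_2=\langle Z,L_{22}Z\rangle-\langle Y,L_{11}Y\rangle.$$
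Call $(Y,Z)$ *balanced* if $Y$ and $Z$ have rank one and the last expression is zero.

**Step 1: a trace identity.** Suppose that $\xi_{12},\xi_{21},R_1$ are invertible and that $SR_1=R_2S$ with $S$ invertible. Take
$$U=\begin{pmatrix}S^{-\top}\\0\end{pmatrix},\quad U'=\begin{pmatrix}\xi_{11}\\\xi_{21}\end{pmatrix},\quad V=\begin{pmatrix}I\\0\end{pmatrix},\quad V'=\begin{pmatrix}0\\\xi_{12}^\top S\end{pmatrix}.$$
Then $\xi=U'V^\top+UV'^\top$, $U^\top\eta V=0$ and $U'^\top\eta V=R_1=U^\top\eta V'$. So $(\mathrm R_2)$ gives
$$\operatorname{tr}\big((\xi_{11}^\top Y+\xi_{21}^\top K)\,\xi_{12}^\top S\big)=0.\tag{8}$$
If one invertible solution of $SR_1=R_2S$ exists, the invertible solutions are dense among all solutions. Then (8) holds for all of them.

**Step 2: passage to balanced pairs.** Let $Y=a'b^\top$ and $Z=ab'^\top$ be balanced, and let $a_\perp,b_\perp\in\mathbb R^2$ be nonzero vectors orthogonal to $a,b$. We claim that
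$$\det\xi_{12}\cdot\det\xi_{21}\cdot a_\perp^\top Kb_\perp=0.\tag{9}$$
Assume that both determinants are nonzero. The map
$$(Y,Z)\mapsto(\operatorname{tr}R_1-\operatorname{tr}R_2,\ \det R_1,\ \det R_2)$$
vanishes at our pair and is a submersion there. Indeed, its last two differentials are nonzero multiples of $d(\det Z)$ and $d(\det Y)$. Both vanish in the direction $(0,Z)$, while the first differential does not.

So our pair is a limit of pairs for which $R_1,R_2$ have equal traces and equal nonzero determinants. The limiting trace is positive. Hence these $R_1,R_2$ eventually have the same two distinct real eigenvalues, and so are similar. One eigenvalue $\lambda$ tends to $0$. Take unit vectors with $w_1^\top R_1=\lambda w_1^\top$ and $R_2w_2=\lambda w_2$. By Step 1, (8) holds for $S=w_2w_1^\top$.

Passing to a subsequential limit, (8) holds at our pair with $S=w_2w_1^\top$, where $w_1,w_2$ are unit vectors with $w_1^\top R_1=0$ and $R_2w_2=0$. Then $\xi_{21}w_1$ is a nonzero multiple of $a_\perp$, and $\xi_{12}^\top w_2$ is a nonzero multiple of $b_\perp$. In particular $Y\xi_{12}^\top w_2=0$, so (8) reduces to $a_\perp^\top Kb_\perp=0$. This proves (9).

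**Step 3: one factor vanishes in all bases.** Steps 1 and 2 apply after any change of bases. Expand $\eta$ in the matrices $a_ib_j^\top$, where $(a_i)$ and $(b_j)$ are arbitrary bases of $\mathbb R^4$, and give $\xi$ the coordinates $a_i^\top\xi b_j$. Take the balanced pair $Y=e_1e_1^\top$, $Z=\tau e_1e_1^\top$ with $\tau>0$.

The three factors in (9) are real analytic functions of the two bases. Pairs of positively oriented bases form a connected manifold, so one factor vanishes on all of them. Negating $a_2$ or $b_2$ changes each factor at most by a sign. So that factor vanishes for all bases. Every balanced pair takes the above form after a block diagonal change of bases, which does not affect the vanishing of a factor. Thus one fixed factor of (9) vanishes for all balanced pairs in all bases.

Let $\Pi_{\mathcal A,\mathcal B}$ be the $q^*$-orthogonal projector onto $\mathcal A\otimes\mathcal B$. We deduce that for all planes $\mathcal A,\mathcal B\subset\mathbb R^4$,
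$$\Pi_{\mathcal A,\mathcal B}(a'b^\top)\in\mathcal A\otimes b\qquad(a'\in\mathbb R^4,\ b\in\mathcal B).\tag{10}$$
Choose bases with $\mathcal A=\operatorname{span}\{a_3,a_4\}$ and $\mathcal B=\operatorname{span}\{b_3,b_4\}$. We may assume $a'\notin\mathcal A$ and $b\ne0$.

*Case 1: the third factor vanishes.* Take $0\ne a\in\mathcal A$ and $b'\notin\mathcal B$, scaled to give a balanced pair. For both signs,
$$\Pi_{\mathcal A,\mathcal B}(a'b^\top\pm ab'^\top)\in a\otimes\mathcal B+\mathcal A\otimes b.$$
Adding shows that $\Pi_{\mathcal A,\mathcal B}(a'b^\top)$ lies in this subspace. Intersecting over two independent choices of $a$ gives (10).

*Case 2: $\det\xi_{21}$ vanishes.* Then $\det(L_{21}Y\pm L_{22}Z)=0$ for balanced pairs. So the polar bilinear form of $\det$ vanishes at $(L_{21}Y,L_{22}Z)$. By scaling and bilinearity, this holds for all $Y,Z$. Since $L_{22}$ is invertible and that form is nondegenerate, $L_{21}=0$.

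This says that the $q^*$-orthogonal complements of $\mathcal A\otimes\mathcal B$ in $\mathbb R^4\otimes\mathcal B$ and in $\mathcal A\otimes\mathbb R^4$ are $q^*$-orthogonal to each other. Hence $\Pi_{\mathcal A,\mathcal B}(a'b^\top)=\Pi_{\mathcal A,\mathbb R^4}(a'b^\top)$. The right side does not depend on the plane $\mathcal B\ni b$. Intersecting over these planes gives (10).

*Case 3: $\det\xi_{12}$ vanishes.* The same argument gives $L_{12}=0$. Then $L_{21}=0$ by self-adjointness, and we conclude as in Case 2.

**Step 4: conclusion.** Define bilinear forms $\Phi_{b,d}(a',a)=q^*(a'b^\top,ad^\top)$. For $b\ne0$, the form $\Phi_{b,b}$ is an inner product. Let $a',a$ be orthogonal for it. Choose a plane $\mathcal A\ni a$ that is $\Phi_{b,b}$-orthogonal to $a'$, and a plane $\mathcal B$ containing $b$ and $d$.

By (10), the projection of $a'b^\top$ onto $\mathcal A\otimes\mathcal B$ equals its projection onto $\mathcal A\otimes b$, which is zero. Hence $\Phi_{b,d}(a',a)=0$. A bilinear form that vanishes on all orthogonal pairs of an inner product is a multiple of that inner product. So $\Phi_{b,d}$ is a multiple of $\Phi_{b,b}$, and by symmetry also of $\Phi_{d,d}$ when $d\neq0$.

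Fix $b_0\ne0$. For $d$ near $b_0$ we have $\Phi_{b_0,d}\ne0$, so $\Phi_{d,d}$ is a multiple of $\Phi_{b_0,b_0}$. As $\Phi_{d,d}$ is polynomial in $d$, this holds for all $d$. Therefore $\Phi_{b,d}=\beta(b,d)\,\Phi_{b_0,b_0}$ for an inner product $\beta$. This means that $Q^{-1}$ is Kronecker, and so is $Q$. ∎

## References

1. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems. Math. Oper. Res. 35, 438–457 (2010)
2. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137, 91–129 (2013)
3. Bi, S., Tao, T., Pan, S.: KL property of exponent 1/2 of $\ell_{2,0}$-norm and DC regularized factorizations for low-rank matrix recovery. arXiv:1908.09078
4. Cecil, T.E.: Taut and Dupin submanifolds (updated version). arXiv:2609.12152
5. Chen, Y., Pan, S., Qi, A.: Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392
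6. Cui, Y., Ding, C., Zhao, X.: Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. arXiv:1702.03262
7. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. 16, 99–149 (2016)
8. Hosseini, S., Luke, D.R., Uschmajew, A.: Tangent and normal cones for low-rank matrices. In: Nonsmooth Optimization and Its Applications, pp. 45–53. Birkhäuser (2019)
9. Josz, C., Ouyang, W.: Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553
10. Kozhasov, K., Muniz, A., Qi, Y., Sodomaco, L.: On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105
11. Le, H.Y.: Generalized subdifferentials of the rank function. Optim. Lett. 7, 731–743 (2013)
12. Lewis, A.S., Sendov, H.S.: Nonsmooth analysis of singular values. Part I: Theory. Set-Valued Anal. 13, 213–241 (2005)
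13. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199–1232 (2018)
14. Lourenço, B.F., Takeda, A.: Generalized subdifferentials of spectral functions over Euclidean Jordan algebras. arXiv:1902.05270
15. Manton, J.H., Mahony, R., Hua, Y.: The geometry of weighted low-rank approximations. IEEE Trans. Signal Process. 51, 500–514 (2003)
16. Mirsky, L.: Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. 11, 50–59 (1960)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
18. Wu, Y., Pan, S., Bi, S.: Kurdyka–Łojasiewicz property of zero-norm composite functions. J. Optim. Theory Appl. 188, 94–112 (2021); arXiv:1811.04371
19. Yu, P., Li, G., Pong, T.K.: Kurdyka–Łojasiewicz exponent via inf-projection. Found. Comput. Math. 22, 1171–1217 (2022); arXiv:1902.03635
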